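# SCOD with an Unknown OOD Portion: From Normal Features to Exact Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal strategy for Selective Classification in the presence of Out-of-Distribution data (SCOD) weighs the risk of the classifier against a likelihood ratio. When the strategy is learned from an unlabeled mixture, the weight depends on the unknown portion of out-of-distribution (OOD) data in that mixture. Franc, Paplham and Prusa estimate the portion with a model that is exact if some feature map makes in-distribution (ID) and OOD data normal. We ask whether the mere existence of such a map, among $2^d$ candidates, makes SCOD PAC learnable, and at what cost. First, we show that under this assumption the portion is a ratio of two rank statistics. Second, we give a learner that is $\varepsilon$-optimal with probability $1-\delta$ from

$$
O\!\left(\frac1{\pi_0^2}\left(\frac d{\varepsilon^3}+\frac{\ln(1/\delta)}{\varepsilon^4}\right)\right)
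$$

samples, where $\pi_0$ is a lower bound on the portion. It tolerates deviations from normality of order $\pi_0\varepsilon^2$. Third, we prove that the sample size and the tolerance are optimal up to constants. The cubic term is the price of learning the feature map: for linear scores on $d$ given normal features, it drops to $d/\varepsilon^2$.

**Keywords:** out-of-distribution detection · selective classification · mixture proportion estimation · sample complexity

## 1 Introduction

A deployed classifier should abstain on inputs that it is likely to misclassify and on inputs from a foreign distribution. Xia and Bouganis [18] named this task SCOD. Franc, Paplham and Prusa [8] proved that its optimal selector thresholds a linear combination of the conditional risk and the OOD/ID likelihood ratio. Their method POSCOD learns this selector from ID data and an unlabeled mixture of ID and OOD data.

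A mixture reveals the likelihood ratio only up to an affine map, which depends on the OOD portion $\pi$. Plain OOD detection needs only a ranking of the inputs, so it is unaffected. In SCOD, a wrong $\pi$ changes the slope of the selector. Moreover, even where $\pi$ is identifiable, its estimates can converge arbitrarily slowly [3].

POSCOD obtains $\pi$ from a *corrected sigmoid*. This model is motivated by the assumption that some feature map makes both distributions normal with a common covariance [8, Theorem 4]. In part of the experiments in [8] the feature map is trained, and no finite-sample guarantee is given. This raises a question: *how many samples does SCOD need if a normalizing feature map exists, but neither the map nor $\pi$ is known?*

Our contributions are as follows.

1. We prove the identity $\pi=S^2/K$. Here $S$ is the area between the diagonal and the ROC curve of ID data against the mixture, and $K$ is the difference between the two halves of that area (Theorem 1).
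2. We turn the identity into a PAC learner. It needs no lower bound on the separation of ID and OOD data and no region free of OOD data (Theorem 2).
3. We prove matching lower bounds. The dependence on the complexity $d$ is $d/\varepsilon^3$ when the feature map is learned (Theorem 3), and at most $d/\varepsilon^2$ when it is given (Theorem 4).

For practice, the results suggest estimating the OOD portion from held-out ranks. Once the features are trained freely, the cross-entropy need not identify it (Section 2.3).

All proofs are in the Appendix.

## 2 The normalizable SCOD problem and its OOD portion

### 2.1 Definitions

**Data distribution.** Labeled ID data come from $p_I(x,y)$, whose input marginal is $P$. OOD inputs come from $Q$. Unlabeled inputs come from

$$
U=(1-\pi)P+\pi Q,\qquad \pi\in[\pi_0,1].
$$

The learner knows $\pi_0>0$ but not $\pi$, which is denoted $\pi_O^{\rm tr}$ in [8]. We write $Pc$ for the mean of a function $c$ under $P$, $\mathrm{TV}$ for total variation distance, and $\Phi$ for the standard normal distribution function.

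**Selective classifier.** A strategy consists of a classifier $h$ and a selector $c\colon\mathcal X\to[0,1]$, which gives the probability of acceptance. Fix a loss $\ell$ with values in $[0,1]$, a relative cost $\alpha\in(0,1)$, and a minimum true positive rate $t\in(0,1)$. The SCOD problem is to minimize

$$
R(h,c)=(1-\alpha)R_S(h,c)+\alpha\,Qc,\qquad R_S(h,c)=\frac{\mathbb E_{p_I}[\ell(y,h(x))c(x)]}{Pc},
$$

subject to $Pc\ge t$. Let $\mathcal H$ be a class of strategies that contains a feasible one. We call $(h,c)$ *$\varepsilon$-optimal* if

$$
Pc\ge t-\varepsilon\quad\text{and}\quad R(h,c)\le\inf\{R(h',c'):(h',c')\in\mathcal H,\ Pc'\ge t\}+\varepsilon .
$$

If $\mathcal H$ contains an optimal SCOD strategy, this is the PAC criterion of [8].

**Scores.** Let $\mathcal F$ be a class of scores $f\colon\mathcal X\to\mathbb R$, such as a family of feature maps followed by a linear layer.

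**Definition 1 (Normalizable problem).** A score $f^*$ *normalizes* $(P,Q_0)$ if there are a strictly increasing function $T$ and a number $\Delta\ge0$ such that $z=T\circ f^*$ is standard normal under $P$ and

$$
\frac{dQ_0}{dP}=\exp(\Delta z-\Delta^2/2). \tag{1}
$$

The problem is *$(\mathcal F,\xi)$-normalizable* if some $f^*\in\mathcal F$ normalizes a pair $(P,Q_0)$ with $\mathrm{TV}(Q,Q_0)\le\xi$.

Under $Q_0$, the law of $z$ is $\mathcal N(\Delta,1)$. The learner knows none of $f^*$, $T$ and $\Delta$.

In the model of [8, Theorem 4], the features $\phi(x)$ have the laws $\mathcal N(\mu_I,\Sigma)$ and $\mathcal N(\mu_O,\Sigma)$, and the likelihood ratio is the ratio of these two densities. For $\mu_I\ne\mu_O$, this satisfies Definition 1 with $\xi=0$ and $f^*=(\mu_O-\mu_I)^\top\Sigma^{-1}\phi$. Definition 1 asks for normality of this one direction only.

**Complexity.** We say that $\mathcal H$ has dimension at most $d$ if both function classes $\{c(x)\}$ and $\{\ell(y,h(x))c(x)\}$ have pseudo-dimension at most $d$. The *rank dimension* of $\mathcal F$ is the VC dimension of the sets $\{(x,x'):f(x)<f(x')\}$, $f\in\mathcal F$. Throughout, $d\ge1$ is an integer, and the usual measurability conditions are assumed.

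### 2.2 A closed formula for the OOD portion

Attach an independent uniform coordinate to each input to break ties. Write $x'\prec_f x$ for the resulting order by $f$. The *rank*

$$
u_f(x)=P\{x':x'\prec_f x\}
$$

is uniform on $[0,1]$ under $P$. Define

$$
S(f)=\mathbb E_U\,u_f-\tfrac12,\qquad K(f)=\mathbb E_U\left|u_f-\tfrac12\right|-\tfrac14 .
$$

The first is the centered Mann–Whitney functional, that is, the AuROC of ID data against the mixture minus $1/2$. The second is a dispersion functional of Ansari–Bradley type [1]. Both can be estimated without clean OOD data.

**Theorem 1.** *Suppose that a strictly increasing function of $f$ has the law $\mathcal N(0,1)$ under $P$ and $\mathcal N(\Delta,1)$ under $Q$, where $\Delta\in\mathbb R$. Let $\rho=\Phi(\Delta/\sqrt2)-1/2$. Then*

$$
S(f)=\pi\rho,\qquad K(f)=\pi\rho^2 .
$$

*In particular, $\pi=S(f)^2/K(f)$ whenever $\Delta\ne0$.*

### 2.3 Relation to the corrected sigmoid

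With equally many ID and unlabeled samples, POSCOD models $dU/dP$ by $|a|+\exp(\theta^\top[\phi(x);1])$. It fits the model by cross-entropy and outputs $\hat\pi=1-|a|$. This fit does not enforce normality.

Suppose that (1) holds for $Q$, and that the trainable features can represent both $z$ and its increasing transform

$$
\ln\bigl(1-\pi+\pi e^{\Delta z-\Delta^2/2}\bigr).
$$

The first feature gives an exact fit with $a=1-\pi$, and the second gives an exact fit with $a=0$. The population cross-entropy therefore has a global minimizer with $\hat\pi=1$. Appendix D.4 shows that the resulting selector can be suboptimal even with unlimited data. The formula of Theorem 1 is unchanged by increasing transforms, so it has no such ambiguity.

## 3 The normalizable SCOD problem is PAC learnable

Theorem 1 cannot be applied directly to a learned score, since other members of $\mathcal F$ need not satisfy its hypothesis. We show that the error in $K$ is bounded by the loss in AuROC, and that normality makes this loss decay quickly. This leads to the following method.

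**Algorithm 1.** *Input:* two independent batches, each with $n$ labeled ID samples $(X_i,Y_i)$ and $n$ unlabeled samples $X'_j$, and the parameters $\alpha,t,\pi_0,\varepsilon$.

1. On the first batch, find $\hat f\in\mathcal F$ that maximizes $\hat W(f)=n^{-2}\sum_{i,j}\mathbf 1[X_i\prec_f X'_j]$.
2. On the second batch, compute $v_j=n^{-1}\sum_i\mathbf 1[X_i\prec_{\hat f}X'_j]$ and
$$
\hat S=\frac1n\sum_jv_j-\frac12,\qquad \hat K=\frac1n\sum_j\left|v_j-\frac12\right|-\frac14 .
$$
3. Estimate $w=1/\pi$ by $\hat w=\hat K/\hat S^2$, clipped to $[1,1/\pi_0]$. If $\hat S=0$, set $\hat w=1$.
4. Using empirical means on the second batch, minimize
$$
(1-\alpha)\hat R_S(h,c)+\alpha\bigl[\hat Pc+\hat w(\hat Uc-\hat Pc)\bigr]
$$
over $\mathcal H$ to within $\varepsilon/2$, subject to $\hat Pc\ge t-\min\{\varepsilon,t\}/4$.

**Theorem 2.** *There is a constant $C=C(\alpha,t)$ with the following property. Let $\varepsilon,\delta\in(0,1/4)$, let $|\mathcal F|\le2^d$, and let $\mathcal H$ have dimension at most $d$. Suppose that*

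$$
\xi\le\frac{\pi_0\varepsilon^2}{C},\qquad n\ge\frac C{\pi_0^2}\left(\frac d{\varepsilon^3}+\frac{\ln(1/\delta)}{\varepsilon^4}\right). \tag{2}
$$

*Then, on every $(\mathcal F,\xi)$-normalizable problem, the output of Algorithm 1 is $\varepsilon$-optimal with probability at least $1-\delta$.*

*If $\mathcal F$ is only assumed to have rank dimension at most $d$, the same holds with $d\ln(1/(\pi_0\varepsilon))$ in place of $d$ in (2). In that case a third batch is first used to reduce $\mathcal F$ to a finite class.*

**Origin of the exponent.** The following heuristic explains the cubic term. For constant $\pi$ and small $\Delta$, the area $S$ has order $\Delta$ and the asymmetry $K$ has order $\Delta^2$. A learned score loses area of order $d/(n\Delta)$. Hence the asymmetry becomes visible at $n\approx d/\Delta^3$. Before that point, a wrong value of $\pi$ costs SCOD risk of order $\Delta$. The hardest problems thus have $\Delta\approx\varepsilon$.

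**Computational requirements.** Steps 2 and 3 need one sort and have no parameter other than $\pi_0$. Steps 1 and 4 are empirical risk minimizations, and we make no claim about their running time.

## 4 The price of learning the feature map

Every term of (2) is necessary.

**Theorem 3.** *There is a constant $C=C(\alpha,t)$ such that the following holds for two labels and the 0/1 loss, whenever $\pi_0\le1/4$, $\delta\le1/8$ and $\varepsilon\le1/C$.*

*(a) For every $d$ there are an input space and classes $\mathcal F,\mathcal H$ of size at most $2^d$ with this property. Any learner that is $\varepsilon$-optimal with probability at least $1-\delta$ on all $(\mathcal F,0)$-normalizable problems needs at least*

$$
\frac1{C\pi_0^2}\left(\frac d{\varepsilon^3}+\frac{\ln(1/\delta)}{\varepsilon^4}\right)
$$

*unlabeled samples.*

*(b) If $\xi\ge C\pi_0\varepsilon^2$, there are classes with $|\mathcal F|=1$ and $|\mathcal H|\le2$ for which no sample size suffices on the $(\mathcal F,\xi)$-normalizable problems.*

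*Both statements hold even if the learner knows $p_I(x,y)$, may output strategies outside $\mathcal H$, and is promised that $\mathcal H$ contains an optimal SCOD strategy.*

The cubic bound uses two normalizable models with portions $\pi_0$ and $2\pi_0$. We write both of their ratios $dU/dP$ as one common ratio plus conditionally centered noise, whose variance is only $O(\pi_0^2\Delta^3)$. The noise is then placed in one of $2^{d-1}$ input coordinates. A learner that cannot detect this coordinate cannot distinguish the two portions.

Such a construction is impossible for linear scores on given normal features, because every such score satisfies Theorem 1 exactly.

**Theorem 4.** *Suppose that the model of [8, Theorem 4] holds for a known map $\phi\colon\mathcal X\to\mathbb R^d$ and a nonsingular covariance. Let $\mathcal F=\{\theta^\top\phi:\theta\ne0\}$, let $\mathcal H$ have dimension at most $d$, and let $\varepsilon,\delta\in(0,1/4)$. Then the output of Algorithm 1 is $\varepsilon$-optimal with probability at least $1-\delta$ whenever*

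$$
n\ge\frac{C(\alpha,t)}{\pi_0^2}\left(\frac d{\varepsilon^2}+\frac{\ln(1/\delta)}{\varepsilon^4}\right).
$$

The second term remains necessary, since its lower bound uses a single known normal feature (Appendix D.2).

## 5 Relation to existing literature

Katz-Samuels et al. [11] train OOD detectors on unlabeled mixtures. Narasimhan et al. [13] and Franc et al. [8] use such mixtures in plugin estimators for SCOD. We take the problem and the normality assumption from [8], and determine the sample complexity when both the feature map and the portion are unknown.

Blanchard et al. [3] identify mixture proportions under an irreducibility condition and show that it gives no uniform rate. Scott [15] and Garg et al. [10] obtain rates when a region of positive probability is free, or nearly free, of the other component. Under (1) with $\Delta>0$, the likelihood ratio is positive everywhere and approaches zero only on regions of vanishing probability. Our estimator uses the bulk of the ranks instead.

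The closest method is that of Sanderson and Scott [14], who estimate a proportion by fitting parametric curves, including a binormal one, to the ROC curve of a trained classifier. The idea of using the shape of the curve is theirs, but their fitting step has no finite-sample analysis. We add the closed formula, control of the error caused by the learned score, and optimality.

The closest rates are those of Gadat et al. [9] for a *known* density contaminated by a shift of itself. They recover the parameters at rates that are optimal up to logarithms, and they identify the critical scale $\pi\Delta^2\approx n^{-1/2}$. Our $\varepsilon^{-4}$ term reflects that phenomenon. Their model has no unknown feature map and no counterpart of the $d/\varepsilon^3$ term.

The upper bound uses the approach of Clémençon et al. [5] to fast rates in ranking. It also uses the fact that mixing changes AuROC only affinely [12]. Step 4 of Algorithm 1 is the usual risk correction of positive-unlabeled learning [6].

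Balakrishnan et al. [2] show that the second-order bias of a pilot estimate is unavoidable in structure-agnostic functional estimation. Theorem 3 has a similar message, but its alternatives must form a class of prescribed size and be *exactly* normalizable. We meet this constraint by combining Strassen's theorem [16] with the standard $\chi^2$ method for mixtures.

## 6 Conclusions

The existence of a normalizing feature map makes SCOD PAC learnable without knowledge of the OOD portion. The worst-case sample complexity over classes of size $2^d$ is $\Theta\bigl(\pi_0^{-2}(d\varepsilon^{-3}+\ln(1/\delta)\varepsilon^{-4})\bigr)$, and the largest tolerable deviation from normality is $\Theta(\pi_0\varepsilon^2)$. A ratio of two rank statistics attains both.

For infinite classes a logarithmic gap remains. The cubic lower bound uses a constructed class, so particular architectures may be easier. We have not evaluated the method experimentally.

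# Appendix

## A Standard facts

Below, $C$ denotes a constant that depends at most on $(\alpha,t)$ and may change from line to line. We write $L=\ln(1/\delta)\ge1$. Besides the Hoeffding, Bernstein and bounded-differences inequalities, we use the following results.

**(F1) Uniform convergence** [7]. For a $[0,1]$-valued class of pseudo-dimension at most $d$, the largest deviation of an empirical mean of $n$ i.i.d. samples has expectation at most $C\sqrt{d/n}$. With probability at least $1-\delta$, it is at most $C\sqrt{(d+L)/n}$.

**(F2) VC nets** [4]. A class of VC dimension at most $d$ has at most $(en/d)^d$ patterns on $n\ge d$ points. Fix one member. With probability at least $1-\delta$, every member that agrees with it on $n$ i.i.d. points differs from it on a set of probability at most $C(d\ln(en/d)+L)/n$.

**(F3) Marcinkiewicz–Zygmund inequality** [7]. For centered i.i.d. $Z_i$ and $p\ge2$, we have $\|\sum_{i\le n}Z_i\|_p\le C\sqrt{pn}\,\|Z_1\|_p$.

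**(F4) Strassen's theorem** [16], in quantile form. Let $q,q'$ be integrable nondecreasing functions on $(0,1)$. Suppose that $\int_0^sq\ge\int_0^sq'$ for all $s$, with equality at $s=1$. Then there are random variables $V,V'$ with quantile functions $q,q'$ such that $\mathbb E[V'\mid V]=V$.

**(F5) Testing** [17]. The two error probabilities of any test sum to at least $1-\mathrm{TV}$ and to at least $\frac12e^{-\mathrm{KL}}$. Also $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and $\mathrm{KL}\le\chi^2$.

## B Proof of Theorem 1

Let $z$ be the normal transform of $f$, so that $u_f=\Phi(z)$. The rank is uniform under $P$, so the ID part of $U$ contributes nothing to $S$ or $K$.

Under $Q$, write $z=\Delta+Z$, and let $Z'$ be an independent standard normal variable. Then

$$
\mathbb E_Qu_f=\Pr(Z'<\Delta+Z)=\tfrac12+\rho .
$$

The variables $A=(Z'-Z)/\sqrt2$ and $B=-(Z'+Z)/\sqrt2$ are independent and standard normal. By symmetry between them,

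$$
\mathbb E_Q(\tfrac12-u_f)_+=\Pr(\Delta+Z<Z'<0)=\Pr(\Delta/\sqrt2<A<B)=\tfrac12(\tfrac12-\rho)^2 .
$$

Since $|v|=v+2(-v)_+$, we obtain

$$
\mathbb E_Q|u_f-\tfrac12|=\rho+(\tfrac12-\rho)^2=\tfrac14+\rho^2 .
$$

Centering and multiplying by $\pi$ gives both formulas. ∎

## C Proof of Theorem 2

Let $f^*,Q_0,\Delta$ be as in Definition 1, and put $U_0=(1-\pi)P+\pi Q_0$. Let $S_0,K_0$ be the functionals $S,K$ computed under $U_0$. For every score they differ from $S,K$ by at most $\xi$. Define

$$
u^*=u_{f^*},\qquad S^*=S_0(f^*)=\pi\rho,\qquad \mathcal E(f)=S^*-S_0(f),\qquad \sigma^2(f)=\mathbb E_P(u_f-u^*)^2 .
$$

Theorem 1 gives $K_0(f^*)=w(S^*)^2$. Since $\mathrm{TV}(P,Q_0)=2\Phi(\Delta/2)-1\le2\rho$, we also have

$$
\tau:=\mathrm{TV}(P,U)\le2S^*+\xi. \tag{3}
$$

### C.1 Three lemmas

**Lemma 1.** *For every score $f$, $|K_0(f)-K_0(f^*)|\le\mathcal E(f)$. If $\Delta\le1$, then also $S^*\sigma^2(f)\le\mathcal E(f)$.*

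*Proof.* Let $\Gamma_f(s)=s-U_0\{u_f\le s\}$. Integration by parts gives

$$
S_0(f)=\int_0^1\Gamma_f(s)\,ds,\qquad K_0(f)=\int_0^1\operatorname{sign}(s-\tfrac12)\,\Gamma_f(s)\,ds .
$$

The set $\{u_f\le s\}$ has $P$-measure $s$, and $dU_0/dP$ is a nondecreasing function of $u^*$. The Neyman–Pearson lemma therefore gives $\Gamma_f\le\Gamma_{f^*}$ pointwise. Thus $\int|\Gamma_{f^*}-\Gamma_f|=\mathcal E(f)$, which proves the first claim.

For the second claim, write $dQ_0/dP=G(u^*)$ with $G(s)=\exp(\Delta\Phi^{-1}(s)-\Delta^2/2)$. We have $\Phi'(0)<0.4$ and $\rho\le0.4\Delta/\sqrt2$. So, for $\Delta\le1$,

$$
G'(s)=\frac{\Delta}{\Phi'(0)}\exp\left(\frac{(\Phi^{-1}(s)+\Delta)^2}2-\Delta^2\right)\ge\frac{\Delta}{0.4e}\ge2\rho .
$$

Hence the bounded function $\Psi(s)=\int_0^sG$ satisfies

$$
\Psi(u_f)-\Psi(u^*)-G(u^*)(u_f-u^*)\ge\rho\,(u_f-u^*)^2 .
$$

Take expectations under $P$. The two $\Psi$ terms cancel because both ranks are uniform. This leaves $\mathbb E_{Q_0}(u^*-u_f)\ge\rho\sigma^2(f)$, and multiplying by $\pi$ proves the claim. ∎

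**Lemma 2.** *For a fixed score $f$ and $p\ge2$, with probability at least $1-5e^{-p}$,*

$$
\bigl|\hat W(f^*)-\hat W(f)-S(f^*)+S(f)\bigr|\le C\left(\sqrt{\frac{(\sigma^2(f)+\tau)p}{n}}+\frac pn\right).
$$

*Proof.* Almost surely, $\hat W(f^*)-\hat W(f)$ is the two-sample U-statistic with kernel

$$
k(x,x')=\mathbf 1[u^*(x)<u^*(x')]-\mathbf 1[u_f(x)<u_f(x')].
$$

Its mean is $\bar k=S(f^*)-S(f)$.

Integrating $k$ over $x\sim P$ gives $k_2=u^*-u_f$, so $\mathbb E_Uk_2^2\le\sigma^2(f)+\tau$. Integrating over $x'\sim U$ gives a function $k_1$ within $2\tau$ of $u_f-u^*$, so $\mathbb E_Pk_1^2\le2\sigma^2(f)+8\tau$. By Bernstein's inequality, the centered averages of $k_1(X_i)$ and $k_2(X'_j)$ obey the stated bound, except with total probability $4e^{-p}$.

The remainder $k_0(x,x')=k(x,x')-k_1(x)-k_2(x')+\bar k$ is bounded by 4 and has mean zero in each argument. Apply (F3) to the sum over $j$ given the $X_i$, and then to the sum over $i$ given $X'_1$. This yields

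$$
\Bigl\|n^{-2}\sum_{i,j}k_0(X_i,X'_j)\Bigr\|_p\le Cp/n .
$$

By Markov's inequality, the remainder exceeds $e$ times this bound with probability at most $e^{-p}$. ∎

**Lemma 3.** *Let $0<S\le\pi/2$ and $\gamma\le1/2$. If $|\hat S-S|\le\gamma S$ and $|\hat K-wS^2|\le\gamma S$, then $S|\hat w-w|\le9\gamma$.*

*Proof.* Put $\beta=wS\le1/2$. Write $\hat K=S(\beta+x)$ and $\hat S=S(1+y)$ with $|x|,|y|\le\gamma$. Then

$$
S\left|\frac{\hat K}{\hat S^2}-w\right|=\frac{|x-\beta(2y+y^2)|}{(1+y)^2}\le9\gamma .
$$

Clipping cannot increase the error, since $w\in[1,1/\pi_0]$. ∎

### C.2 Estimating the portion

If $|\mathcal F|\le2^d$, let $\mathcal F'=\mathcal F$, $D=d$ and $f'=f^*$.

Otherwise, take the $n$ pairs $(X_i,X'_i)$ of a third batch. Let $\mathcal F'$ contain one score for each pattern of the comparisons $X_i\prec_fX'_i$, and run Step 1 of the algorithm on $\mathcal F'$. Each comparison is either $f(x)<f(x')$ or the negation of $f(x')<f(x)$, and the tie-breaking coordinates decide which. These comparisons therefore have VC dimension at most $d$. By (F2), $\log_2|\mathcal F'|\le D:=d\log_2(en/d)$. Let $f'$ be the representative of the pattern of $f^*$.

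Put $B=(D+L)/n$. Note that $S(f)+\frac12=(P\times U)\{x\prec_fx'\}$. In both cases, using (F2) in the second, we have with probability at least $1-\delta/4$

$$
\mathcal E(f')\le CB+2\xi. \tag{4}
$$

Let $\kappa$ be a sufficiently small constant multiple of $\varepsilon$. If the constant in (2) is large enough, the hypotheses of the theorem imply

$$
\xi\le\pi_0\kappa^2,\qquad B\le\pi_0^2\kappa^3,\qquad L/n\le\pi_0^2\kappa^4. \tag{5}
$$

We claim that with probability at least $1-3\delta/4$,

$$
S^*|\hat w-w|\le C\kappa. \tag{6}
$$

If $S^*<\pi_0\kappa$, this follows from clipping. So assume $S^*\ge\pi_0\kappa$. Then (3) and (5) give

$$
\xi\le\kappa S^*,\qquad \tau\le3S^*,\qquad B\le\kappa(S^*)^2,\qquad B\le\kappa^2S^* .
$$

Apply Lemma 2 with $p=D+L+3$ to all $f\in\mathcal F'$. The total failure probability is at most $\delta/4$. The terms $\sqrt{\tau B}$, $B$ and $\xi$ are each at most $C\kappa S^*$. For the term $\sqrt{\sigma^2(f)B}$ there are two cases.

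- If $\Delta\le1$, Lemma 1 bounds it by $\sqrt{\mathcal E(f)\kappa S^*}$.
- If $\Delta>1$, then $\rho>1/4$ and $S^*\ge\pi_0/4$. The term is at most $\sqrt B\le4\kappa S^*$.

Using $C\sqrt{xy}\le x/2+C^2y/2$, we obtain in both cases

$$
\bigl|\hat W(f^*)-\hat W(f)-\mathcal E(f)\bigr|\le\tfrac12\mathcal E(f)+C\kappa S^*\qquad\text{for all }f\in\mathcal F'.
$$

Since $\hat W(\hat f)\ge\hat W(f')$, this and (4) imply

$$
\mathcal E(\hat f)\le3\mathcal E(f')+C\kappa S^*\le C\kappa S^* .
$$

The second batch is independent of $\hat f$. Apply (F1) to half-lines, to compare $v_j$ with $u_{\hat f}(X'_j)$, and Hoeffding's inequality to the averages over $j$. With probability at least $1-\delta/4$,

$$
|\hat S-S(\hat f)|+|\hat K-K(\hat f)|\le C\sqrt{L/n}\le C\pi_0\kappa^2. \tag{7}
$$

The right side is at most $C\kappa S^*$. Together with the first part of Lemma 1, this shows that

$$
|\hat S-S^*|\le C\kappa S^*,\qquad |\hat K-w(S^*)^2|\le C\kappa S^* .
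$$

Lemma 3 now proves (6).

### C.3 Choosing the strategy

This step uses only (6), $\xi\le\pi_0\kappa$ and $(d+L)/n\le\pi_0^2\kappa^2$.

By (F1), with probability at least $1-\delta/4$, the estimates of $Pc$, $Uc$ and the numerator of $R_S$ have error at most $\eta=C\pi_0\kappa$, uniformly over $\mathcal H$. Our choice of $\kappa$ ensures $\eta\le\min\{\varepsilon,t\}/4$. Hence every feasible strategy of $\mathcal H$ satisfies the empirical constraint. Every strategy of $\mathcal H$ that satisfies the empirical constraint has $Pc\ge\max\{t-\varepsilon,t/2\}$ and

$$
|\hat R_S-R_S|\le2\eta/\hat Pc\le3\eta/t .
$$

Moreover, $Qc=Pc+w(Uc-Pc)$ and $|Uc-Pc|\le\tau$. By (3) and (6),

$$
\bigl|\hat Pc+\hat w(\hat Uc-\hat Pc)-Qc\bigr|\le\frac{3\eta}{\pi_0}+(2S^*+\xi)|\hat w-w|\le C\kappa .
$$

The empirical objective is thus within $C\kappa$ of $R$ on the empirical feasible set. The excess risk of the output is at most $2C\kappa+\varepsilon/2\le\varepsilon$. ∎

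## D Proof of Theorem 3

Let $M=2^{d-1}$. The inputs are $x=(x_0,\dots,x_M,b)\in[0,1]^{M+1}\times\{0,1\}$, and $P$ is uniform. For a small $\Delta\le1/2$, define the binary label by

$$
p_I(y=1\mid x)=\frac{\alpha t}{1-\alpha}\,\Delta b\le\frac12 .
$$

The Bayes classifier is $h_B\equiv0$. All problems below share this ID distribution, so only the unlabeled samples carry information. In each construction, $\mathcal H$ consists of one optimal strategy for each problem used. Such strategies exist by [8, Theorems 1 and 2]. Norms are taken in $L^2(P)$.

### D.1 Reduction to testing

Say that $Q$ has *slope* $\lambda$ if

$$
\|dQ/dP-1-\lambda\Delta z\|\le4\Delta^2
$$

for some $z$ that, under $P$, is standard normal and independent of $b$. For such $z$ and $0\le v\le1$,

$$
\|e^{vz-v^2/2}-1-vz\|^2=e^{v^2}-1-v^2\le v^4. \tag{8}
$$

Hence the model (1) with shift $\lambda\Delta$ has slope $\lambda$ for $0\le\lambda\le2$.

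**Lemma 4.** *There are $\gamma_0,\Delta_0>0$, depending only on $(\alpha,t)$, and a labeling of selectors as "low" or "high", depending only on $(P,t)$, with the following property. For $\Delta\le\Delta_0$, every $\gamma_0\Delta$-optimal strategy has a low selector if $Q$ has a slope in $[0,1]$, and a high selector if $Q$ has slope 2.*

*Proof.* Let $(h,c)$ be $\varepsilon$-optimal with $\varepsilon=\gamma_0\Delta$. Replacing $h$ by $h_B$ does not increase the risk. Define a selector $c'$ with $Pc'=t$ by

$$
c'=\frac{t}{Pc}\,c\quad\text{if }Pc\ge t,\qquad c'=c+\frac{t-Pc}{1-Pc}(1-c)\quad\text{otherwise}.
$$

This raises the risk by at most $\varepsilon/(t(1-t))$. Let $m=P(c'b)$, which lies in $[\max\{0,t-\frac12\},\min\{t,\frac12\}]$.

Every selector $c'$ with $Pc'=t$ satisfies

$$
\bigl|R(h_B,c')-\alpha t-\alpha\Delta\bigl(P(c'b)+\lambda P(c'z)\bigr)\bigr|\le4\alpha\Delta^2 .
$$

Apply the Neyman–Pearson lemma on $\{b=0\}$ and on $\{b=1\}$. For a given $m$, the least value of $P(c'z)$ is $-\psi(m)$, where

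$$
\psi(m)=\tfrac12\bigl[I(2m)+I(2t-2m)\bigr],\qquad I=\Phi'\circ\Phi^{-1}.
$$

With $J_\lambda(m)=m-\lambda\psi(m)$, near-optimality therefore implies

$$
J_\lambda(m)-\min J_\lambda\le8\Delta+C\gamma_0. \tag{9}
$$

The derivative $\psi'(m)=\Phi^{-1}(2t-2m)-\Phi^{-1}(2m)$ decreases strictly and continuously from $+\infty$ to $-\infty$. Define $m_1<m_2$ by $\psi'(m_1)=1$ and $\psi'(m_2)=1/2$, and let $\bar m$ be their midpoint. Call $c$ low if $m<\bar m$, and high otherwise.

If $\lambda\in[0,1]$, then $J_\lambda$ increases to the right of $m_1$, and $J_\lambda'\ge J_1'$ on $[m_1,\bar m]$. For a high selector, the left side of (9) is then at least $J_1(\bar m)-J_1(m_1)>0$.

If $\lambda=2$ and the selector is low, the left side of (9) is at least $J_2(\bar m)-J_2(m_2)>0$.

Both gaps depend only on $t$, so they contradict (9) for small $\gamma_0$ and $\Delta_0$. ∎

From now on, let $\Delta=\varepsilon/\gamma_0$ and

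$$
(\pi_1,\Delta_1)=(2\pi_0,\Delta),\qquad(\pi_2,\Delta_2)=(\pi_0,2\Delta),\qquad q_i(s)=\pi_i\bigl(e^{\Delta_i\Phi^{-1}(s)-\Delta_i^2/2}-1\bigr).
$$

Each $q_i$ is continuous and strictly increasing on $(0,1)$, has integral zero, and is at least $-1/2$. The identity $\mathbb E[e^{vz-v^2/2}e^{v'z-v'^2/2}]=e^{vv'}$ gives

$$
\|q_i\|^2=\pi_i^2(e^{\Delta_i^2}-1)\le9\pi_0^2\Delta^2,\qquad
\|q_1-q_2\|^2=\pi_0^2\sum_{k\ge2}\frac{(2^k-2)^2\Delta^{2k}}{k!}\le16\pi_0^2\Delta^4. \tag{10}
$$

### D.2 The term $\ln(1/\delta)/\varepsilon^4$

Let $\mathcal F=\{z\}$ with $z=\Phi^{-1}(x_0)$. Problem $i\in\{1,2\}$ has portion $\pi_i$ and shift $\Delta_i$. It has slope $i$, and its mixture has density $1+q_i(x_0)$. By (10), the KL divergence between the two mixtures is at most $2\|q_1-q_2\|^2\le32\pi_0^2\Delta^4$.

By Lemma 4, a successful learner with $n$ unlabeled samples yields a test with both errors at most $\delta$. By (F5),

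$$
n\ge\frac{\ln(1/(4\delta))}{32\pi_0^2\Delta^4}\ge\frac{\ln(1/\delta)}{96\pi_0^2\Delta^4}. \tag{11}
$$

### D.3 The term $d/\varepsilon^3$

**A common ratio.** The functions $A_i(s)=\int_0^sq_i$ are convex and vanish at 0 and 1. The same is true of $A=\max\{A_1,A_2\}$. Its derivative $q$ is nondecreasing, and almost everywhere it equals $q_1$ or $q_2$. Thus

$$
q\ge-\tfrac12,\qquad \|q_i-q\|\le\|q_1-q_2\| .
$$

Since $A\ge A_i$, (F4) applies to the pair $(q,q_i)$. In the resulting coupling, let $V_i(s,\cdot)$ be the conditional quantile function of the second variable given that the first equals $q(s)$. Then, for $j\ge1$, the variable $V_i(x_0,x_j)$ has the same law under $P$ as $q_i(x_0)$, and

$$
\mathbb E_P[V_i(x_0,x_j)\mid x_0]=q(x_0).
$$

In particular $\|q\|\le\|q_i\|$. By orthogonality and (10),

$$
\|V_i-q\|^2=\|q_i\|^2-\|q\|^2\le2\|q_i\|\,\|q_i-q\|\le24\pi_0^2\Delta^3. \tag{12}
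$$

**The problems.** For $i\in\{1,2\}$ and $1\le j\le M$, define

$$
f_{ij}(x)=\Phi^{-1}\bigl(q_i^{-1}(V_i(x_0,x_j))\bigr).
$$

Let $\mathcal F$ consist of these $2^d$ scores. Under $P$, each of them is exactly standard normal and independent of $b$. Problem $(i,j)$ has portion $\pi_i$, and its OOD distribution is given by (1) with $z=f_{ij}$ and shift $\Delta_i$. It is $(\mathcal F,0)$-normalizable and has slope $i$. Its mixture $U_{ij}$ has density $1+V_i(x_0,x_j)$.

**Indistinguishability.** Let $U_\circ$ have density $1+q(x_0)$. Then

$$
\frac{dU_{ij}}{dU_\circ}=1+\zeta_{ij},\qquad \zeta_{ij}=\frac{V_i(x_0,x_j)-q(x_0)}{1+q(x_0)} .
$$

Under $U_\circ$ and given $x_0$, the variables $\zeta_{i1},\dots,\zeta_{iM}$ are independent and centered. Hence they are centered and uncorrelated. By (12), $\mathbb E_{U_\circ}\zeta_{ij}^2\le48\pi_0^2\Delta^3$. For $\bar U_i=M^{-1}\sum_jU_{ij}^{\otimes n}$, it follows that

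$$
\chi^2(\bar U_i,U_\circ^{\otimes n})=\frac1{M^2}\sum_{j,k}\bigl(1+\mathbb E_{U_\circ}\zeta_{ij}\zeta_{ik}\bigr)^n-1\le\frac{\exp(48n\pi_0^2\Delta^3)-1}{M}.
$$

Suppose that $48n\pi_0^2\Delta^3\le d/5$. For every integer $d\ge1$ we have $d/5\le\ln(1+2^{d-3})$, so both divergences are at most $1/4$. By (F5) and the triangle inequality, $\mathrm{TV}(\bar U_1,\bar U_2)\le1/2$. The errors of any test for $i$ then sum to at least $1/2$.

By Lemma 4, a successful learner gives a test whose errors sum to at most $2\delta\le1/4$. Therefore

$$
n>\frac{d}{240\pi_0^2\Delta^3}. \tag{13}
$$

Choosing the construction with the larger of the bounds (11) and (13) proves part (a).

### D.4 Deviations from normality

Take problem 2 of Section D.2, which has portion $\pi_0$ and slope 2. Compare it with the problem that has portion 1 and OOD density $1+q_2(x_0)$. The two problems generate identically distributed data.

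By (8), $\|q_2-2\pi_0\Delta z\|\le4\pi_0\Delta^2$, so the new problem has slope $2\pi_0\le1$. By (8) again, its OOD distribution is within total variation distance

$$
\tfrac12(4\pi_0\Delta^2+4\pi_0^2\Delta^2)\le4\pi_0\Delta^2
$$

of the model (1) with shift $2\pi_0\Delta$. Both problems are therefore $(\{z\},\xi)$-normalizable when $\xi\ge4\pi_0\varepsilon^2/\gamma_0^2$. By Lemma 4, no strategy is $\varepsilon$-optimal for both. Every learner thus fails on one of them with probability at least $1/2$, which proves part (b). ∎

The same pair justifies the claim in Section 2.3. On problem 2, the cross-entropy minimizer with $\hat\pi=1$ yields an optimal strategy for the problem with portion 1. Its selector is low, so its excess risk on problem 2 exceeds $\gamma_0\Delta$.

## E Proof of Theorem 4

We use the notation of Appendix C with $\xi=0$. If $\mu_I=\mu_O$, any score in $\mathcal F$ serves as $f^*$, with $\Delta=0$. For $\kappa$ a small constant multiple of $\varepsilon$, the sample size ensures

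$$
(d+L)/n\le\pi_0^2\kappa^2,\qquad L/n\le\pi_0^2\kappa^4 .
$$

The comparisons made by $\mathcal F$ are homogeneous halfspaces in $\phi(x')-\phi(x)$, so the rank dimension is at most $d$. The statistic $\hat W(f)$ is the average, over permutations $\omega$, of the i.i.d. means $n^{-1}\sum_i\mathbf 1[X_i\prec_fX'_{\omega(i)}]$. By Jensen's inequality, (F1) and bounded differences, with probability at least $1-\delta/4$,

$$
\sup_{f\in\mathcal F}\bigl|\hat W(f)-\tfrac12-S(f)\bigr|\le C_1\pi_0\kappa
$$

for a constant $C_1$. Hence $S(\hat f)\ge S^*-2C_1\pi_0\kappa$.

If $S^*<4C_1\pi_0\kappa$, then (6) follows from clipping. Otherwise $S(\hat f)\ge S^*/2\ge2C_1\pi_0\kappa$. The linear score $\hat f$ is normal under $P$ and under $Q$, with the same variance. Theorem 1 therefore gives $K(\hat f)=wS(\hat f)^2$ exactly.

By (7), with probability at least $1-\delta/4$, the errors of $\hat S$ and $\hat K$ are at most $C\pi_0\kappa^2\le C\kappa S(\hat f)$. Lemma 3 with $S=S(\hat f)$ then gives (6), and Section C.3 completes the proof. ∎
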